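\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{problem*}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\tE{\tilde E}
\def\tA{\tilde A}
\newcommand{\deta}{{\det}_\eta}

\title{The distance to $\Omega$-admissibility for matrix pairs with invertible $E$:\\ a phase transition and an asymptotic staircase law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nearest $\Omega$-admissible pair problem asks to minimize $\|A-\tA\|_F^2+\mu\|E-\tE\|_F^2$ over regular, impulse-free pairs $(\tE,\tA)$ with eigenvalues in $\Omega$. We study its global optimal value for real $n\times n$ pairs with $E$ invertible, and for any set $\Omega$ that is symmetric about the real axis and meets it. We first show that this value is the smaller of $\mu\sigma_{\min}(E)^2$ and the squared distance obtained by changing $A$ alone, up to an additive error that depends only on $\|A\|$, $\|E\|$ and $\Omega$.

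We then require a margin $\delta$ of impulse-freeness, and bound the value from both sides through a rate $\Gamma$ defined by a convex problem. Let $n\to\infty$ and $\delta\to0$ with $\mu$ fixed, with $E$, $E^{-1}$ and $A$ bounded, and with a positive finite limiting rate $\Gamma$. If $m=\lceil n\Gamma/\log(1/\delta)\rceil$ tends to infinity, the value is asymptotic to the cost of removing the $m$ smallest singular values of $E$. If $m$ stays bounded, $E=I_n$ and a resolvent condition holds, the value is $\mu m+\sigma_{\min}(A)^2+o(1)$ away from the jumps of $m$. No normality is assumed. For the tridiagonal Grcar matrix and Hurwitz stability, $\Gamma=\log 2$.
\end{abstract}

\section{Introduction}

This paper is about the cost of correcting an unstable \emph{descriptor system}
\[
E\dot x(t)=Ax(t)+f(t),\qquad E,A\in\R^{n,n}.
\]
The pair $(E,A)$ is \emph{regular} if the polynomial $\det(zE-A)$ is not zero. The roots of this polynomial are the finite eigenvalues of the pair, and the pair is \emph{impulse-free} if there are $\rank(E)$ of them.

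\begin{definition}[$\Omega$-admissibility]
A real pair is \emph{$\Omega$-admissible} if it is regular, impulse-free, and has no finite eigenvalue outside $\Omega\subseteq\C$.
\end{definition}

Throughout, $\Omega$ is symmetric about the real axis and contains a real point $\omega_0$. This covers the left half-plane (Hurwitz stability), the unit disk (Schur stability), and every nonempty region described by a linear matrix inequality (LMI) as in~\cite{AGS}.

An admissible pair can be arbitrarily close to a singular one, so we need a quantitative form of regularity and impulse-freeness. Let $\tE$ have rank $n-k$, and let the columns of $U_0$ and $V_0$ be orthonormal bases of $\ker\tE^\top$ and $\ker\tE$. The singular value decomposition of $\tE$ shows that $\det(z\tE-\tA)$ has degree at most $n-k$, and that the coefficient $c$ of $z^{n-k}$ satisfies
\begin{equation}\label{eq:lead}
|c|=|\det(U_0^\top\tA V_0)|\prod_{\sigma_j(\tE)>0}\sigma_j(\tE).
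\end{equation}

\begin{definition}[Margin]
The \emph{margin} of $(\tE,\tA)$ is the smallest number among the nonzero singular values of $\tE$ and the singular values of $U_0^\top\tA V_0$.
\end{definition}

By~\eqref{eq:lead}, the margin is positive exactly when the pair is regular and impulse-free. For invertible $\tE$ it is the smallest singular value of $\tE$.

\begin{problem*}
Given a real pair $(E,A)$, a weight $\mu>0$ and a number $\delta\in[0,1)$, determine
\begin{equation}\label{eq:P}
v_\delta=\inf\Big\{\|A-\tA\|_F^2+\mu\|E-\tE\|_F^2:\ (\tE,\tA)\text{ is $\Omega$-admissible with margin at least }\delta\Big\}.\tag{$\mathcal P_\delta$}
\end{equation}
\end{problem*}

For $\delta=0$ this is the problem of Aggarwal, Gillis and Sharma~\cite{AGS}. They parametrize admissible pairs in dissipative Hamiltonian (DH) form, extending~\cite{GMS,CGS}, and compare the resulting algorithms with the Riemannian method of Noferini and Nyman~\cite{NN}. A variant with the rank of $\tE$ fixed is treated in~\cite{GKS}. The problem with $E$ fixed is treated in~\cite{NP} and, for the spectral norm, in~\cite{KMNT}; see~\cite{NPsurvey} for a survey. The methods for pairs are local. On the strongly unstable examples of~\cite{AGS} their errors differ by factors of up to two, and no lower bound is given there that would tell how far either is from the optimum.

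We determine the optimum in two regimes, assuming that the given matrix $E$ is invertible, as it is in all experiments of~\cite{AGS}. The matrix $\tE$ may be singular.

(i) Let $d$ be the distance to $\Omega$-admissibility when only $A$ may change. Theorem~\ref{thm:phase} states that, for every $n$ and $\mu$,
\[
\big|\,v_0-\min\{\mu\,\sigma_{\min}(E)^2,\ d^2\}\,\big|\le 324\,(\|A\|+|\omega_0|\|E\|)^2 .
\]
Up to this error, one should either leave $E$ unchanged or almost delete one equation. The second option has a tiny margin, which leads to the case $\delta>0$.

(ii) Our main result, Theorem~\ref{thm:main}, bounds $v_\delta$ from both sides for large pairs with $E$, $E^{-1}$ and $A$ bounded. It uses a \emph{stabilization rate} $\Gamma$, the value of a convex problem built from the singular values of $zI_n-E^{-1}A$. Suppose that $\mu$ is fixed, $n\to\infty$, $\delta\to0$, and the rate has a limit $\Gamma\in(0,\infty)$. Put $m=\lceil n\Gamma/\log(1/\delta)\rceil$. If $m\to\infty$, then $v_\delta$ is asymptotic to $\mu$ times the sum of the $m$ smallest squared singular values of $E$. If $m$ stays bounded, $E=I_n$, and the resolvent of $A$ is uniformly bounded along a path from $0$ to $\infty$, then
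\[
v_\delta=\mu\left\lceil\frac{n\Gamma}{\log(1/\delta)}\right\rceil+\sigma_{\min}(A)^2+o(1)
\]
away from the jumps of the right-hand side. Thus $\Omega$ enters only through the number $\Gamma$. We prove that the limiting rate exists for banded Toeplitz matrices with a nonconstant symbol.

Our arguments relate to earlier work as follows.
\begin{itemize}
\item Singular pencils are limits of stable ones~\cite{NN}, which links the problem to the distance to singularity~\cite{BHM}. The upper bound in (i) is an instance of this fact. The lower bound in (i) builds on the Schur form approach of~\cite{NP,NN} and adds a log-determinant estimate.
\item The upper bound in (ii) uses the classical explicit formula for single-input pole placement, whose gain can be exponentially large~\cite{MX}. The new step distributes this gain over $m$ equations with no loss in the exponent.
\item We regularize determinants by Gaussian noise, an idea we take from \'Sniady~\cite{Sn}. We control small singular values as Tao and Vu do~\cite{TV}, and eigenvalue gaps by a theorem of~\cite{BGKS}.
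\end{itemize}

Section~\ref{sec:prelim} contains determinant estimates and the definition of the rate. Section~\ref{sec:phase} proves (i), and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:limit} derives the limit laws and applies them to a test family of~\cite{AGS}.

\paragraph{Notation} We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Singular values are listed in \emph{increasing} order, so $\sigma_1=\sigma_{\min}$. The coordinate vectors are $e_j$, and $J=\sum_{j<m}e_je_{j+1}^\top$ is the $m\times m$ shift. Thus $J^\top e_m=0$, $J^\top J=I_m-e_1e_1^\top$ and $JJ^\top=I_m-e_me_m^\top$. We put $\Delta_E=\tE-E$ and $\Delta_A=\tA-A$, and call $\|\Delta_A\|_F^2+\mu\|\Delta_E\|_F^2$ the \emph{cost} of $(\tE,\tA)$.

\section{Preliminaries}\label{sec:prelim}

We use Mirsky's inequality $\sum_j(\sigma_j(M)-\sigma_j(M'))^2\le\|M-M'\|_F^2$ and the interlacing of singular values~\cite{HJ}, basic properties of subharmonic functions~\cite{Ra}, and the Gaussian and Hoeffding concentration inequalities~\cite{BLM}.

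Let $G$ denote a real $N\times N$ matrix with independent centered Gaussian entries of variance $1/N$. It is standard that $\|G\|\le3$ with probability tending to one as $N\to\infty$. We need the following weak form of the eigenvalue gap estimate of Banks, Garza-Vargas, Kulkarni and Srivastava.

\begin{theorem}[\cite{BGKS}]\label{thm:gap}
There is an absolute constant $c_0\ge1$ with the following property. Let $N\ge2$, let $M\in\R^{N,N}$ with $\|M\|\le1$, and let $0<t<1$. With probability at least $1/2$, the eigenvalues of $M+tG$ are simple and at mutual distance at least $(t/N)^{c_0}$.
\end{theorem}

For $\eta>0$, define the regularized determinant
\[
\deta(M)=\prod_j\max\{\sigma_j(M),\eta\}.
\]
It describes how large a determinant can become under a small perturbation.

\begin{lemma}\label{lem:det}
Let $M\in\C^{N,N}$ and $\eta>0$.
\begin{enumerate}
\item For every $D\in\C^{N,N}$, we have $|\det(M+D)|\le\deta(M)\exp(\sqrt N\|D\|_F/\eta)$.
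\item For every $k\ge1$ there is a constant $C_k$, depending only on $k$, such that for each $t>0$, with probability at least $1-C_kN^{-k}$,
\[
\log|\det(M+tG)|\ge\log\deta(M)-\frac{N\eta^2}{2t^2}-C_kN^{3/4}\log N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the singular value decomposition, $M=WH$ with $\|W\|\le1$, $\|H^{-1}\|\le1/\eta$ and $\det H=\deta(M)$. The inequality of arithmetic and geometric means gives
\[
|\det(W+DH^{-1})|\le\Big(\frac{\|W+DH^{-1}\|_F}{\sqrt N}\Big)^N\le\Big(1+\frac{\|D\|_F}{\eta\sqrt N}\Big)^N,
\]
which proves the first part.

For the second part we may assume that $N$ is large. Expand $\det(M+tG)$ in minors of $G$. Distinct minors are orthogonal in $L^2$, and a minor of order $l$ has second moment $l!/N^l$. Hence
\[
\mathbb E|\det(M+tG)|^2=\sum_{l=0}^N l!\Big(\frac{t^2}{N}\Big)^l\sum_{|\mathcal I|=|\mathcal J|=N-l}|\det M_{\mathcal I\mathcal J}|^2 .
\]
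The inner sum is at least the product of the $N-l$ largest squared singular values of $M$. Keep only the term where $l$ is the number of singular values below $\eta$, and use $l!\ge x^le^{-x}$ with $x=N\eta^2/t^2$. This gives
\begin{equation}\label{eq:second}
\mathbb E|\det(M+tG)|^2\ge e^{-N\eta^2/t^2}\deta(M)^2 .
\end{equation}

Let $j=\lceil N^{3/4}\rceil$, $s=tj/N$ and $f=\log{\det}_s(M+tG)$, so that $f\ge\log|\det(M+tG)|$. By Mirsky's inequality, $f$ is a Lipschitz function of $\sqrt N G$ with constant $t/s\le N^{1/4}$. Gaussian concentration gives $\mathbb Ee^{2f}\le\exp(2\mathbb Ef+2\sqrt N)$ and $\mathbb P(f<\mathbb Ef-N^{3/4})\le e^{-N/2}$. By~\eqref{eq:second}, outside this event,
\[
f\ge\log\deta(M)-\frac{N\eta^2}{2t^2}-2N^{3/4}.
\]

It remains to bound $f-\log|\det(M+tG)|$. Let $\mathcal H\subseteq\C^N$ be a subspace of codimension at least $l$, and let $\Pi$ be the orthogonal projector onto $\mathcal H^\perp$. Since $(\Pi+\overline\Pi)/2\succeq\Pi/2$, the restriction of $\Pi$ to $\R^N$ has $l$ singular values that are at least $1/\sqrt2$. Therefore, for a real standard Gaussian vector $g$ and any $x\in\C^N$,
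\begin{equation}\label{eq:ball}
\mathbb P\big(\dist(x+g,\mathcal H)\le y\sqrt l\,\big)\le(Cy)^l
\end{equation}
with an absolute constant $C$. For a matrix with independent rows, $\sum_i\sigma_i^{-2}=\sum_i d_i^{-2}$, where $d_i$ is the distance from row $i$ to the span of the other rows~\cite{TV}.

Apply this identity to the first $N-j$ rows of $M+tG$. By~\eqref{eq:ball}, outside an event of probability $Ne^{-j}$, all $d_i$ are at least $ct\sqrt{j/N}$ for an absolute $c>0$. Then $\sum_i\sigma_i^{-2}\le j/(cs)^2$. By interlacing, $M+tG$ has at most $j+j/c^2$ singular values below $s$. Applying the identity to all $N$ rows, with $l=1$ and $y=N^{-k-1}$, gives $\sigma_1(M+tG)\ge tN^{-k-2}$ outside an event of probability $CN^{-k}$. When both bounds hold,
\[
f-\log|\det(M+tG)|\le(1+c^{-2})\,j\,(k+2)\log N.\qedhere
\]
\end{proof}

\subsection{The stabilization rate}

For a finitely supported probability measure $\xi$ on $\C$, let $U^\xi(z)=\int\log|z-\lambda|\,d\xi(\lambda)$.

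\begin{definition}[Stabilization rate]
For $E$ invertible and $\eta>0$, put
\begin{equation}\label{eq:rate}
u_\eta(z)=\frac1n\log\deta(zI_n-E^{-1}A),\qquad
\Gamma(\eta)=\inf_\xi\ \sup_{z\in\C}\big(U^\xi(z)-u_\eta(z)\big),
\end{equation}
where $\xi$ ranges over the finitely supported probability measures on $\Omega$.
\end{definition}

Since $U^\xi$ is linear in $\xi$, this is a convex minimization problem for every $\Omega$. The function $u_\eta$ is $(1/\eta)$-Lipschitz and satisfies $u_\eta(\bar z)=u_\eta(z)$. The difference $U^\xi-u_\eta$ tends to zero at infinity, so $0\le\Gamma(\eta)<\infty$. For $|z|>\|E^{-1}A\|+\eta$ the function $u_\eta$ is harmonic, and the difference is subharmonic. By the maximum principle,
\begin{equation}\label{eq:disk}
\sup_{z\in\C}(U^\xi-u_\eta)=\sup_{|z|\le r}(U^\xi-u_\eta)\qquad\text{for every }r>\|E^{-1}A\|+\eta .
\end{equation}

\begin{remark}\label{rem:trace}
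A simple condition keeps the rate away from zero. Let $\Omega$ lie in the left half-plane, let $L\ge\max\{1,\|E^{-1}A\|\}$, and suppose that $\alpha=\tr(E^{-1}A)/n>0$. Take $\eta\le1$ and $x=2L^2/\alpha\ge L+1$. Then $U^\xi(x)\ge\log x$. The inequality $\log|1+w|\le\Re w+|w|^2/2$ gives $u_\eta(x)\le\log x-\alpha/x+L^2/(2x^2)$. Hence $\Gamma(\eta)\ge3\alpha^2/(8L^2)$.
\end{remark}

\section{A phase transition in the weight $\mu$}\label{sec:phase}

In this section $E$ is invertible, and
\[
d=\inf\{\|A-\hat A\|_F:\ (E,\hat A)\text{ is $\Omega$-admissible}\},\qquad R=\|A\|+|\omega_0|\|E\| .
\]
We assume $R>0$, since otherwise $(E,A)$ is admissible. The next lemma shows that a change of $E$ helps very little until its size is close to $\sigma_1(E)$.

\begin{lemma}\label{lem:entropy}
Let $(\tE,\tA)$ be $\Omega$-admissible with $\theta:=\|\Delta_E\|_F/\sigma_1(E)<1$. Then
\[
d\le\|\Delta_A\|_F+12R\,\sqrt{\log\frac1{1-\theta^2}} .
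\]
\end{lemma}

\begin{proof}
The matrix $\tE$ is invertible. After a common orthogonal equivalence of both pairs, we may assume that $X=\tE^{-1}\tA$ is in real Schur form and that $E$ is upper triangular. Let $S=\tE E^{-1}$, so that $\|S-I_n\|_F\le\theta$. Write $S=UT$, with $U$ orthogonal and $T$ upper triangular with positive diagonal.

Put $h=\log(1/(1-\theta^2))\ge\theta^2$ and $\sigma_i(S)=1+x_i$, so that $\sum_ix_i^2\le\theta^2$. Since $T_{ii}\ge1+\log T_{ii}$,
\begin{align*}
\|T-I_n\|_F^2&\le\|S\|_F^2-n-2\log|\det S|=\sum_i\big(x_i^2+2x_i-2\log(1+x_i)\big)\\
&\le\theta^2+2\sum_{l\ge2}\frac{\theta^l}{l}\le3h .
\end{align*}
It follows that $\|U-I_n\|_F\le\|U-UT\|_F+\|S-I_n\|_F\le(\sqrt3+1)\sqrt h$.

The matrix $U^\top\tA=TEX$ is block upper triangular, with diagonal blocks of order one or two. Denote the $k$th diagonal block of a matrix by the subscript $k$, and put $W_k=E_kX_k$. Form $\hat A$ from $U^\top\tA$ by replacing each block $T_kW_k$ by $W_k$ if $\|W_k\|\le5R$, and by $\omega_0E_k$ otherwise. Then $(E,\hat A)$ is $\Omega$-admissible. We claim that
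\begin{equation}\label{eq:block}
\|A_k-\hat A_k\|_F\le\|A_k-T_kW_k\|_F+5R\|T_k-I\|_F .
\end{equation}
If $\|W_k\|\le5R$, this is the triangle inequality. Otherwise the left-hand side is at most $\sqrt2R$. In that case, if $\|T_k-I\|_F>1/2$, the last term exceeds $\sqrt2R$. If $\|T_k-I\|_F\le1/2$, then $\|T_kW_k\|>5R/2$ and the first term on the right exceeds $3R/2$. This proves~\eqref{eq:block}. Summing squares over the blocks gives
\[
\|A-\hat A\|_F\le\|UA-\tA\|_F+5R\|T-I_n\|_F\le\|\Delta_A\|_F+(1+6\sqrt3)R\sqrt h.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:phase}
Let $E$ be invertible and $\nu=\mu\,\sigma_1(E)^2$. Let $w$ be any unit left singular vector of $E$ for $\sigma_1(E)$. Then
\begin{equation}\label{eq:phase}
\min\{\nu,d^2\}-324R^2\ \le\ v_0\ \le\ \min\{\nu+\|A^\top w\|^2,\ d^2\}.
\end{equation}
Moreover, $v_0\ge\min\big\{d^2/4,\ \nu\big(1-e^{-d^2/(576R^2)}\big)\big\}$.
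\end{theorem}

\begin{proof}
Clearly $v_0\le d^2$. There are matrices $A'$ arbitrarily close to $A$ for which $(E^{-1}A',E^{-1}w)$ is controllable. By pole placement, some real vector $k$ makes $\omega_0$ the only eigenvalue of $(E,A'+wk^\top)$. Multiply this pair from the left by $I_n-(1-t)ww^\top$ with $t>0$. The result is $\Omega$-admissible. As $t\to0$ and then $A'\to A$, its cost tends to $\nu+\|A^\top w\|^2$.

For the lower bounds, take an admissible pair and let $\theta$ be as in Lemma~\ref{lem:entropy}. If $\theta\ge1$, the cost is at least $\nu$. Otherwise write $\theta^2=1-e^{-t^2}$ with $t\ge0$, and put $b=12R$. By the lemma, the cost is at least
\begin{equation}\label{eq:profile}
\nu(1-e^{-t^2})+\max\{d-bt,0\}^2 .
\end{equation}
The last assertion follows by separating the cases $bt\le d/2$ and $bt>d/2$.

Now let $x=\min\{\sqrt\nu,d\}$, which we may assume positive. Replacing both $\sqrt\nu$ and $d$ by $x$ does not increase~\eqref{eq:profile}. If $bt\ge x/2$, the result is at least $x^2-x^2e^{-x^2/(4b^2)}\ge x^2-4b^2/e$. If $y=bt/x<1/2$, then $(1-y)^2\ge e^{-3y}$, and the result is at least
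\[
x^2+x^2(e^{-3y}-e^{-t^2})\ge x^2-x^2\max\{3y-t^2,0\}\ge x^2-\tfrac94b^2 .
\]
In both cases the cost is at least $x^2-324R^2$.
\end{proof}

For Hurwitz and Schur stability we may let $\omega_0\to0$, so that $R=\|A\|$. The last assertion of the theorem is informative for fixed $\mu$. For example, if $E=I_n$, $R$ is bounded and $d\to\infty$, then $\mu-o(1)\le v_0\le\mu+\sigma_1(A)^2$.

\section{The nearest $\Omega$-admissible pair with a prescribed margin}\label{sec:main}

We now consider data satisfying
\begin{equation}\label{eq:K}
\max\{\|A\|,\ \|E\|,\ \|E^{-1}\|,\ |\omega_0|,\ \mu,\ 1/\mu\}\le K
\end{equation}
for some $K\ge1$. One refinement also uses the following resolvent condition:
\begin{equation}\label{eq:path}
\text{there is a path from $0$ to $\infty$ in $\C$ on which }\sigma_1(zE-A)\ge1/K .
\end{equation}

\begin{theorem}\label{thm:main}
For every $K\ge1$ and $\varepsilon\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. Assume~\eqref{eq:K}, let $\delta\in(0,1)$, and let $m$ be an integer with $1\le m\le\kappa^2n$. Put $S_m=\mu\sum_{i=1}^m\sigma_i(E)^2$.
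\begin{enumerate}
\item If $(m-1)\log(1/\delta)\le n\big(\Gamma(\kappa^{-1}\sqrt{m/n})-\varepsilon\big)$, then
\[
v_\delta\ge S_m-\varepsilon m .
\]
If~\eqref{eq:path} also holds, then $v_\delta\ge S_m+\sigma_1(A)^2-\varepsilon m$.
\item If $m\log(1/\delta)\ge n\big(\Gamma(\kappa\sqrt{m/n})+\varepsilon\big)$, then
\[
v_\delta\le S_m+\|A^\top w\|^2+\varepsilon m
\]
for every unit left singular vector $w$ of $E$ for $\sigma_1(E)$.
\end{enumerate}
\end{theorem}

For $E=I_n$ we can choose $w$ with $\|A^\top w\|=\sigma_1(A)$. The scale $\sqrt{m/n}$ appears because a perturbation with squared Frobenius norm $m$ can move all $n$ singular values by that amount.

We prove each part for all sufficiently small $\kappa$. In these proofs, $C$ denotes constants that depend only on $K$ and $\varepsilon$. The symbol $o(\cdot)$ refers to $\kappa\to0$, uniformly over the data. Note that $m/n\le\kappa^2$ and $n\ge\kappa^{-2}$.

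\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $\eta=\kappa^{-1}\sqrt{m/n}\le1$, and let $(\tE,\tA)$ be $\Omega$-admissible with margin at least $\delta$. We may assume that its cost is at most $S_m+\sigma_1(A)^2$. Then $\|\Delta_E\|_F+\|\Delta_A\|_F\le C\sqrt m$.

\emph{Step 1: the determinant is exponentially small.} Let $k=n-\rank\tE$, and write $\det(z\tE-\tA)=c\prod_{j=1}^{n-k}(z-\lambda_j)$. Put $r_0=K^2+2$ and $r_1=3r_0$. Let $\Phi$ be the mean of
\[
\log|\det(z\tE-\tA)|-\log|\det(zE-A)|
\]
over the circle $|z|=r_1$. By Jensen's formula,
\begin{equation}\label{eq:jensen}
e^\Phi=\frac{|c|}{r_1^k\,|\det E|}\prod_j\max\Big\{1,\frac{|\lambda_j|}{r_1}\Big\}.
\end{equation}
Let $q$ be the monic polynomial of degree $n$ whose roots are the $\lambda_j$ with $|\lambda_j|\le r_1$, completed by copies of $\omega_0$. For $|z|\le r_0$ we have $|z-\omega_0|\le2r_0$, and $|z-\lambda|\ge2r_0|\lambda|/r_1$ whenever $|\lambda|>r_1$. Together with the first part of Lemma~\ref{lem:det}, this gives, for $|z|\le r_0$,
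\[
e^\Phi|q(z)|\le\frac{|\det(z\tE-\tA)|}{|\det E|}
=\big|\det\big(zI_n-E^{-1}A+E^{-1}(z\Delta_E-\Delta_A)\big)\big|\le e^{nu_\eta(z)+C\kappa n}.
\]
The normalized counting measure of the roots of $q$ is feasible in~\eqref{eq:rate}. By~\eqref{eq:disk} and the hypothesis,
\begin{equation}\label{eq:Phi}
\Phi\le-n\Gamma(\eta)+C\kappa n\le-(m-1)\log(1/\delta)-\varepsilon n+o(n).
\end{equation}

\emph{Step 2: $\tE$ has $m$ small singular values.} Let $\beta=\varepsilon/(4K^2)$, and suppose that $\sigma_m(\tE)\ge\beta$. Then $k<m$, and~\eqref{eq:lead} gives $|c|\ge\delta^{m-1}\prod_{i\ge m}\sigma_i(\tE)$. By Mirsky's inequality,
\[
\sum_{i\ge m}\log\frac{\sigma_i(E)}{\sigma_i(\tE)}\le\frac1\beta\sum_i|\sigma_i(E)-\sigma_i(\tE)|\le C\sqrt{nm}.
\]
Now~\eqref{eq:jensen} yields $\Phi\ge-(m-1)\log(1/\delta)-Cm-C\sqrt{nm}$. This contradicts~\eqref{eq:Phi} for small $\kappa$. Hence $\sigma_m(\tE)<\beta$, and
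\begin{equation}\label{eq:Ecost}
\mu\|\Delta_E\|_F^2\ge\mu\sum_{i\le m}(\sigma_i(E)-\beta)^2\ge S_m-\varepsilon m/2 .
\end{equation}
This proves the first inequality.

\emph{Step 3: under~\eqref{eq:path}, $\tA$ is almost singular.} If $m\ge2K^2/\varepsilon$, then $\sigma_1(A)^2\le\varepsilon m/2$ and~\eqref{eq:Ecost} already gives the second inequality. So assume $m<2K^2/\varepsilon$, which implies $\|\Delta_E\|_F+\|\Delta_A\|_F\le C$. Define
\[
D(z)=(zE-A)^{-1}(z\Delta_E-\Delta_A),\qquad h(z)=\log|\det(I_n+D(z))|-\Re\tr D(z)-C_1 .
\]
The function $h$ is subharmonic away from the eigenvalues of $(E,A)$, including at infinity. On the set
\[
\mathcal G=\{|z|\ge r_1\}\cup\{z:\ \sigma_1(zE-A)\ge1/(2K)\}
\]
we have $\|D(z)\|_F\le C$. Since $\log|\det(I_n+D)|\le\Re\tr D+\|D\|_F^2/2$, we can fix $C_1\ge0$, depending only on $K$ and $\varepsilon$, so that $h\le0$ on $\mathcal G$.

By~\eqref{eq:Phi} and $|\tr D|\le C\sqrt n$, the mean of $h$ over $|z|=r_1$ is at most $-\varepsilon n/2$. The Poisson kernel of the exterior of this circle is at least $1/3$ at points with $|z|\ge2r_1$. Thus $h\le-\varepsilon n/6$ at these points.

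Let $r=1/(8K^2)$. Follow the path in~\eqref{eq:path} from $0$ until it first meets $|z|=2r_1+1$, at a point $z_0$. On this part of the path, choose a shortest sequence $z_0,\dots,z_l=0$ with consecutive distances at most $r$. Nonconsecutive points are more than $r$ apart, so $l\le C$. The closed disks of radius $4r$ about these points lie in $\mathcal G$. The three circles theorem gives
\[
\max_{|z-z_{i+1}|\le r}h\le\max_{|z-z_i|\le2r}h\le\frac12\max_{|z-z_i|\le r}h .
\]
Hence $h(0)\le-2^{-l}\varepsilon n/6$.

Let $\zeta_i$ be the eigenvalues of $D(0)$. Then $\sum_i|\zeta_i|^2\le C$ and $h(0)+C_1=\sum_i(\log|1+\zeta_i|-\Re\zeta_i)$. The terms with $|\zeta_i|\le1/2$ sum to at least $-C$, and there are at most $C$ other terms. Therefore some $|1+\zeta_i|$ is at most $Ce^{-n/C}$. Since $I_n+D(0)=A^{-1}\tA$, we get $\sigma_1(\tA)=o(1)$. Thus $\|\Delta_A\|_F^2\ge\sigma_1(A)^2-\varepsilon/2$ for small $\kappa$. Adding~\eqref{eq:Ecost} completes the proof.
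\end{proof}

\subsection{Pole placement through a chain of equations}

The next lemma assigns all $n$ eigenvalues by using $m$ rows. These rows form a chain with links of size $\rho$, which divides the single-input gain by $\rho^{m-1}$.

\begin{lemma}\label{lem:chain}
Let $n=m+N$ with $m,N\ge1$. Let $F\in\R^{N,N}$ have characteristic polynomial $p$ and simple eigenvalues $a_1,\dots,a_N$. Let $B\in\R^{N,m}$, and let $q$ be a real monic polynomial of degree $n$. Suppose that $\Lambda\ge1$ bounds $\|F\|$, $\|B\|$ and the moduli of the roots of $q$. For every $\rho\ge200\Lambda n/m$ there is a real matrix
\[
X=\begin{bmatrix}\rho J&0\\ B&F\end{bmatrix}+\begin{bmatrix}X_1\\ X_2\end{bmatrix},\qquad X_1\in\R^{m,n},\quad X_2\in\R^{N,n},
\]
with characteristic polynomial $q$, such that
\[
\|X_1\|_F\le\frac{80\Lambda n}{\sqrt m}+6n^4\rho^{1-m}\max_i\Big|\frac{q(a_i)}{p'(a_i)}\Big|,\qquad\|X_2\|_F\le\frac1n .
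\]
\end{lemma}

\begin{proof}
Division gives a real monic polynomial $s$ of degree $m$ with
\begin{equation}\label{eq:pf}
\frac{q(z)}{p(z)}=s(z)+\sum_i\frac{q(a_i)}{p'(a_i)(z-a_i)} .
\end{equation}
We first bound the roots of $s$, by an argument of the kind used for power sums in~\cite{Bu}. The function $g(x)=x^mq(1/x)/p(1/x)$ is a product of at most $2n$ factors $(1-\lambda x)^{\pm1}$ with $|\lambda|\le\Lambda$. Hence $e^{-m}\le|g(x)|\le e^m$ for $|x|\le r:=m/(4\Lambda n)$. The Taylor polynomial of $g$ of degree $m$ is $x^ms(1/x)$. By Cauchy's estimates, it differs from $g$ by at most $(e/10)^m/9<e^{-m}$ for $|x|\le r/10$, so it has no zero there. Thus the roots of $s$ have modulus at most $40\Lambda n/m$.

Form a real tridiagonal matrix $H$ of order $m$ with all superdiagonal entries equal to $\rho$, as follows. It is block upper triangular. It has one diagonal block $[x]$ for each real root $x$ of $s$, and one block $\left[\begin{smallmatrix}x&\rho\\-y^2/\rho&x\end{smallmatrix}\right]$ for each nonreal pair $x\pm iy$. Then
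\[
\det(zI_m-H)=s(z),\qquad e_1^\top(zI_m-H)^{-1}e_m=\frac{\rho^{m-1}}{s(z)},
\]
and $H_0=H-\rho J$ satisfies $\|H_0\|\le80\Lambda n/m$.

Since $\|H_0\|+\|F\|\le\rho/2$, the map $Y\mapsto\rho^{-1}(B-YH_0+FY)J^\top$ is a contraction of $\R^{N,m}$. Its fixed point $Y$ satisfies $\|Y\|\le2\Lambda/\rho\le1$ and $Ye_m=0$. Multiplying the fixed point equation from the right by $\rho J$ gives
\begin{equation}\label{eq:sylv}
YH-FY=B-b_0e_1^\top,\qquad b_0:=(B-YH_0+FY)e_1 .
\end{equation}

Let $l_i$ be unit vectors with $l_i^\top F=a_il_i^\top$. Choose $b$ uniformly at random in the real ball of radius $1/n$ about $b_0$. Its one-dimensional marginals have density at most $n^{3/2}$, and the real or the imaginary part of $l_i$ has norm at least $1/\sqrt2$. So the event $|l_i^\top b|<n^{-3}/3$ has probability less than $n^{-3/2}$. We can therefore fix $b$ with $|l_i^\top b|\ge n^{-3}/3$ for all $i$. Put
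\[
k=-\rho^{1-m}\sum_i\frac{q(a_i)}{p'(a_i)}\,\frac{l_i}{l_i^\top b},\qquad
X_0=\begin{bmatrix}H&e_mk^\top\\ be_1^\top&F\end{bmatrix}.
\]
The vector $k$ is real, because the nonreal terms occur in conjugate pairs. Its norm is at most $3n^4\rho^{1-m}\max_i|q(a_i)/p'(a_i)|$. By a Schur complement and~\eqref{eq:pf},
\[
\det(zI_n-X_0)=p(z)\big(s(z)-\rho^{m-1}k^\top(zI_N-F)^{-1}b\big)=q(z).
\]
Finally, $Ye_m=0$ and~\eqref{eq:sylv} give
\[
X:=\begin{bmatrix}I_m&0\\Y&I_N\end{bmatrix}X_0\begin{bmatrix}I_m&0\\-Y&I_N\end{bmatrix}
=\begin{bmatrix}H-e_mk^\top Y&e_mk^\top\\ B+(b-b_0)e_1^\top&F\end{bmatrix}.
\]
Thus $\|X_1\|_F\le\sqrt m\|H_0\|+2\|k\|$ and $\|X_2\|_F=\|b-b_0\|\le1/n$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Put $N=n-m$, $\eta=\kappa\sqrt{m/n}$, $t=\sqrt{\kappa m/n}$ and $\Gamma=\Gamma(\eta)$. Then $1/n\le\eta<t<1$.

\emph{Step 1: a nearby singular pair that contains a chain.} An orthogonal equivalence changes neither $v_\delta$ nor $\Gamma$. So assume $E=\diag(\Sigma_1,\Sigma_2)$, where the diagonal matrix $\Sigma_1$ holds the $m$ smallest singular values, and $w=e_m$. Partition $A=[A_{ij}]$ accordingly, and put $E_0=\diag(0,\Sigma_2)$.

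Form $A_0$ from $A$ by two changes. Set row $m$ to zero. In the block formed by the first $m-1$ rows and the first $m$ columns, raise each singular value below $\sqrt{\varepsilon/2}$ to this value. Then
\begin{equation}\label{eq:base}
\|A-A_0\|_F^2+\mu\|E-E_0\|_F^2\le S_m+\|A^\top w\|^2+\varepsilon m/2 .
\end{equation}
By the singular value decomposition of that block, the first $m$ rows of $A_0$ equal $L\,[\,JZ^\top\ \ A'\,]$. Here $Z$ is orthogonal, the last row of $A'$ is zero, and $L$, $L^{-1}$ and $A'$ have norm at most $C$. In particular, $A'=JJ^\top A'$. Define
\[
P=\begin{bmatrix}L&0\\0&\Sigma_2\end{bmatrix},\qquad Q=\begin{bmatrix}Z^\top&J^\top A'\\0&I_N\end{bmatrix},\qquad
B=\Sigma_2^{-1}A_{21}Z,\qquad F_0=\Sigma_2^{-1}A_{22}-BJ^\top A' .
\]
Then
\begin{equation}\label{eq:form}
E_0=P\begin{bmatrix}0&0\\0&I_N\end{bmatrix}Q,\qquad A_0=P\begin{bmatrix}J&0\\B&F_0\end{bmatrix}Q,
\end{equation}
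and $P^{\pm1}$, $Q^{\pm1}$ have norm at most $C$. Fix $\Lambda_0$, depending only on $K$ and $\varepsilon$, that bounds $\|B\|$ and $\|F_0\|+3$.

The matrix $zI_N-F_0$ arises from $zI_n-E^{-1}A$ by deleting $m$ rows and $m$ columns and adding a matrix of rank at most $m$. By interlacing, for $|z|\le\Lambda_0$,
\begin{equation}\label{eq:inter}
\log\deta(zI_N-F_0)\ge nu_\eta(z)-Cm-2m\log(1/\eta)=nu_\eta(z)-o(n).
\end{equation}
The last step uses $\eta\ge m/n$.

\emph{Step 2: a random perturbation.} Let $F=F_0+tG$, with characteristic polynomial $p$ and eigenvalues $a_i$. With probability at least $1/2-o(1)$, the following hold simultaneously.
\begin{itemize}
\item $\|G\|\le3$. Hence $\|F\|\le\Lambda_0$ and $\|F-F_0\|_F\le3\sqrt{\kappa m}$.
\item The $a_i$ are at mutual distance at least $n^{-3c_0}$. This is Theorem~\ref{thm:gap} applied to $F/\Lambda_0$.
\item $\log|p(z)|\ge nu_\eta(z)-o(n)$ at every point of a fixed $n^{-3c_0-2}$-net of the disk $|z|\le\Lambda_0$, chosen with polynomially many points. This follows from the second part of Lemma~\ref{lem:det}, a union bound, \eqref{eq:inter} and $\eta^2/t^2=\kappa$.
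\end{itemize}
Fix such a matrix $G$. If $z$ is a net point nearest to $a_i$, the separation of the eigenvalues gives $|p(z)|\le|z-a_i|(1+n^{-2})^n|p'(a_i)|\le|p'(a_i)|$. Since $u_\eta$ is $n$-Lipschitz,
\begin{equation}\label{eq:pprime}
\log|p'(a_i)|\ge nu_\eta(a_i)-o(n)\qquad\text{for all }i .
\end{equation}

\emph{Step 3: the target eigenvalues.} Choose $\xi$ in~\eqref{eq:rate} with $U^\xi\le u_\eta+\Gamma+\varepsilon/4$. Let $\Lambda=2\Lambda_0+K+2$, and move to $\omega_0$ all mass of $\xi$ outside the disk $|\lambda|\le\Lambda$. This does not increase $U^\xi$ on $|z|\le\Lambda_0+1$.

The function $\ell(z)=\log\max\{|z|,n^{-2}\}$ is the mean of $\log|\cdot|$ over the circle of radius $n^{-2}$ about $z$. Therefore
\[
\int\ell(a-\lambda)\,d\xi(\lambda)\le u_\eta(a)+\Gamma+\varepsilon/4+1/n\qquad\text{for }|a|\le\Lambda_0 .
\]
Draw $\lambda_1,\dots,\lambda_{\lfloor n/2\rfloor}$ independently from $\xi$. Let $q$ be the real monic polynomial with roots $\lambda_j,\bar\lambda_j$, together with $\omega_0$ if $n$ is odd. All its roots lie in $\Omega$. The variables $\ell(a_i-\lambda_j)+\ell(\bar a_i-\lambda_j)$ have modulus $O(\log n)$. Apply Hoeffding's inequality with deviation $n^{2/3}$, and take a union bound over $i$. As $u_\eta(\bar a_i)=u_\eta(a_i)$, some outcome satisfies
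\[
\log|q(a_i)|\le n\big(u_\eta(a_i)+\Gamma+\varepsilon/4\big)+o(n)\qquad\text{for all }i .
\]
With~\eqref{eq:pprime}, this gives, for small $\kappa$,
\begin{equation}\label{eq:gain}
\max_i|q(a_i)/p'(a_i)|\le e^{n(\Gamma+\varepsilon/2)} .
\end{equation}

\emph{Step 4: the admissible pair.} Define $\rho$ by $\rho^{-1}=\delta\,\|P^{-1}\|\|Q^{-1}\|$. Since $\Gamma\ge0$, the hypothesis gives $\delta\le e^{-\varepsilon n/m}$. Hence $n/(m\rho)=o(1)$, and Lemma~\ref{lem:chain} applies for small $\kappa$. With the matrix $X$ that it provides, put
\[
\tE=P\diag(\rho^{-1}I_m,I_N)\,Q,\qquad\tA=P\diag(\rho^{-1}I_m,I_N)\,XQ .
\]
Then $\sigma_1(\tE)\ge\delta$, and the eigenvalues of $(\tE,\tA)$ are the roots of $q$. The pair is therefore feasible for~\eqref{eq:P}. By~\eqref{eq:form}, \eqref{eq:gain} and the bounds of the lemma,
\[
\|\tE-E_0\|_F+\|\tA-A_0\|_F\le C\Big(\sqrt{\kappa m}+\frac1n+\sqrt m\,\frac{n}{m\rho}+n^4\rho^{-m}e^{n(\Gamma+\varepsilon/2)}\Big).
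\]
The hypothesis also gives $\rho^{-m}\le C^me^{-n(\Gamma+\varepsilon)}$, so the right-hand side is $o(\sqrt m)$. The cost in~\eqref{eq:base} is at most $Cm$. Hence the cost of $(\tE,\tA)$ exceeds it by at most $o(m)$, which proves the claim.
\end{proof}

\begin{remark}
The term $\sigma_1(A)^2$ in part 1 requires some condition such as~\eqref{eq:path}. Let $E=I_n$, let $A$ be a cyclic permutation matrix, and let $\Omega=\{|z|\ge2\}$. Evaluation at $z=0$ gives $\Gamma(\eta)\ge\log2$ for $\eta\le1$. However, $(\diag(t,1,\dots,1),A)$ is admissible for $0<t\le2^{-n}$. So $v_0\le\mu$, although $\sigma_1(A)=1$.
\end{remark}

\section{Limit laws and examples}\label{sec:limit}

Fix $\Omega$ and $\mu$, and consider pairs $(E_n,A_n)$ of order $n$ with rates $\Gamma_n$. We say that the sequence has \emph{limiting rate} $\Gamma$ if $\Gamma_n(\eta_n)\to\Gamma$ whenever $\eta_n\to0$ and $\eta_n\ge1/n$.

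\begin{corollary}\label{cor:limit}
Suppose that the pairs satisfy~\eqref{eq:K} with a common $K$ and have limiting rate $\Gamma\in(0,\infty)$. Let $\delta_n\to0$ with $\delta_n>0$, and put $x_n=n\Gamma/\log(1/\delta_n)$.
\begin{enumerate}
\item If $x_n\to\infty$, then
\[
v_{\delta_n}=(1+o(1))\ \mu\sum_{i=1}^{\lceil x_n\rceil}\sigma_i(E_n)^2 .
\]
\item Suppose that $E_n=I_n$ and that~\eqref{eq:path} holds for every $n$. If $x_n$ has a finite limit that is not a positive integer, then
\[
v_{\delta_n}=\mu\lceil x_n\rceil+\sigma_1(A_n)^2+o(1).
\]
For these pairs, the problem without a margin has the value $v_0=\mu+\sigma_1(A_n)^2+o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $0<\varepsilon<\min\{1,\Gamma/4\}$ and let $m_\pm=\lceil x_n(1\pm2\varepsilon/\Gamma)\rceil$. Then $m_\pm/n\to0$, so the two scales in Theorem~\ref{thm:main} tend to zero, and they are eventually at least $1/n$. For large $n$, part 1 of that theorem applies with $m_-$, and part 2 applies with $m_+$.

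In the first case, $m_\pm/\lceil x_n\rceil=1+O(\varepsilon)+o(1)$, and all $\sigma_i(E_n)$ lie in $[1/K,K]$. In the second case, $m_\pm=\lceil x_n\rceil$ for small $\varepsilon$ and large $n$. Both formulas follow as $\varepsilon\to0$. For $m=1$, the hypothesis of part 1 does not involve $\delta$, which gives the lower bound on $v_0$. The upper bound on $v_0$ is~\eqref{eq:phase}.
\end{proof}

\subsection{Banded Toeplitz matrices}

\begin{lemma}\label{lem:toeplitz}
Let $A_n$ be the Toeplitz matrix of order $n$ whose symbol is a fixed nonconstant Laurent polynomial $a$ with real coefficients. Then $(I_n,A_n)$ has the finite limiting rate
\begin{equation}\label{eq:toeplitz}
\Gamma=\inf_\xi\sup_{z\in\C}\big(U^\xi(z)-u(z)\big),\qquad u(z)=\frac1{2\pi}\int_0^{2\pi}\log|z-a(e^{i\theta})|\,d\theta ,
\end{equation}
with $\xi$ as in~\eqref{eq:rate}.
\end{lemma}

\begin{proof}
By~\eqref{eq:disk} and its analogue for $u$, it suffices to show that $u_{\eta_n}\to u$ uniformly on compact sets. The matrix $A_n$ differs from a circulant by a matrix of bounded rank. For bounded $z$ and $1/n\le\eta\le1$, interlacing gives
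\[
nu_\eta(z)=\sum_{j=1}^n\log\max\{|z-a(e^{2\pi ij/n})|,\eta\}+O(\log n).
\]
The function $|z-a(e^{i\theta})|^2$ is a trigonometric polynomial of bounded degree. Hence the summand has total variation $O(\log n)$ in $\theta$. The sum therefore equals $n$ times the corresponding mean over $\theta$, up to $O(\log n)$.

As $\eta\downarrow0$, these means decrease to $u(z)$. The function $u$ is continuous, being the logarithmic Mahler measure of a nonzero Laurent polynomial of bounded degree that depends continuously on $z$. Dini's theorem gives uniform convergence on compact sets.
\end{proof}

The Grcar matrix of order $k$ used in~\cite{AGS} has the symbol $-\zeta^{-1}+1+\zeta+\dots+\zeta^k$. Its normalized trace is $1$, so its limiting rate for Hurwitz stability is positive by Remark~\ref{rem:trace}. For $k=1$ the rate can be computed by hand.

\subsection{The tridiagonal Grcar matrix}

Let $k=1$, $E=I_n$ and $\mu=1$. The symbol traces the segment $\mathcal L=\{1+it:\ |t|\le2\}$. The function $u$ vanishes on $\mathcal L$ and is harmonic elsewhere, so $\Gamma=\inf_\xi\max_{\mathcal L}U^\xi$. Averaging over the two endpoints of $\mathcal L$ gives
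\begin{equation}\label{eq:endpoints}
\Gamma\ge\frac12\inf_{\lambda\in\Omega}\log|\lambda^2-2\lambda+5| .
\end{equation}
Since $A_n-I_n$ is skew-symmetric, \eqref{eq:path} holds on the negative real axis. The eigenvalues of $A_n$ are $1+2i\cos(j\pi/(n+1))$, so $\sigma_1(A_n)\to1$.

\begin{example}[Hurwitz stability]
For $\lambda=iy$ we have $|\lambda^2-2\lambda+5|^2=(y^2-3)^2+16$. The minimum modulus principle and~\eqref{eq:endpoints} give $\Gamma\ge\log2$. Conversely, let $\xi$ have two equal atoms in $\Omega$ tending to $\pm i\sqrt3$. On $\mathcal L$ we have $|z^2+3|^2=16-4t^2+t^4\le16$. Hence $\Gamma=\log2$. By Corollary~\ref{cor:limit},
\[
v_{\delta_n}=\left\lceil\frac{n}{\log_2(1/\delta_n)}\right\rceil+1+o(1)
\]
if the fraction has a finite limit that is not a positive integer. If the fraction tends to infinity and $\delta_n\to0$, then $v_{\delta_n}\sim n/\log_2(1/\delta_n)$. Without a margin, $v_0\to2$.
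\end{example}

\begin{example}[Schur stability]
For $|\lambda|=1$ and $x=\Re\lambda$, we have $|\lambda^2-2\lambda+5|^2=20x^2-24x+20\ge64/5$. Now let $\xi$ have two equal atoms tending to $(3\pm4i)/5$. On $\mathcal L$ we have $|z^2-\frac65z+1|^2=t^4-\frac{24}{25}t^2+\frac{16}{25}\le64/5$. Hence $\Gamma=\frac14\log(64/5)$, and again $v_0\to2$.
\end{example}

These results can be compared with the relative errors reported in~\cite{AGS}, where the square root of the cost is divided by $(\|A\|_F^2+\|E\|_F^2)^{1/2}=\sqrt{4n-2}$. For even $n$, the upper bound in~\eqref{eq:phase} gives $v_0\le2+4\sin^2(\pi/(2n+2))$ for both regions, and we have shown that this bound is asymptotically exact. Table~\ref{tab:grcar} lists the resulting relative errors. The bound agrees with three of the reported values and is smaller than the other nine.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c||c|}
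\hline
 & \multicolumn{2}{c|}{Hurwitz} & \multicolumn{2}{c||}{Schur} & \\
$n$ & DH~\cite{AGS} & Riemannian~\cite{NN} & DH~\cite{AGS} & Riemannian~\cite{NN} & Bound~\eqref{eq:phase}\\ \hline
10 & 31.53 & 23.40 & 27.06 & 23.40 & 23.40\\
20 & 30.87 & 22.77 & 27.75 & 16.10 & 16.10\\
30 & 30.64 & 18.46 & 27.97 & 18.46 & 13.05\\ \hline
\end{tabular}
\caption{Relative errors in percent for the Grcar pair with $k=1$. The four middle columns are taken from~\cite{AGS}. The last column is an upper bound on the optimum.}
\label{tab:grcar}
\end{table}

\section{Conclusion}

For real pairs with invertible $E$, the nearest $\Omega$-admissible pair problem reduces, up to an error independent of the dimension, to a choice between keeping $E$ and almost deleting one equation. With a margin $\delta\to0$, and for large well-scaled pairs with a positive finite limiting rate $\Gamma$, the optimal cost comes from lowering about $n\Gamma/\log(1/\delta)$ singular values of $E$. The proof constructs real pairs that attain this cost asymptotically. It uses singular value decompositions, a nearly optimal measure for~\eqref{eq:rate}, random sampling and one single-input pole placement.

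The constant $\kappa$ in Theorem~\ref{thm:main} is small, so our lower bounds do not certify optimality at the sizes in Table~\ref{tab:grcar}. We have not determined the sharp asymptotics when the rate tends to zero or when the given $E$ is singular. The exact heights of the steps for general invertible $E$ also remain open.

\end{document}
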